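\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{\Large Finite-Sample Tail Bounds for Combining Gaussian and Chi-Square
$p$-Values under Arbitrary Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy-tailed combination tests replace the tail of a sum by the sum of the
marginal tails, an approximation that is justified as the significance level
tends to zero. We ask when it is an upper bound at every level. For the
transformation $p^{-r}$ with equal weights, it gives the combined value
$d(\sum_{i=1}^dP_i^{-r})^{-1/r}$, which is smaller than the Bonferroni $p$-value.
We prove that this value and its weighted versions are valid $p$-values for every
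$d$ and every $r\ge r_0\approx2.52$, when the components are two-sided $z$-tests or
chi-square tests computed from a jointly Gaussian vector. The correlation
structure is arbitrary. The same holds for two-sided $t$-tests and $F$-tests that
share an independent variance estimate. Validity fails for $r<2$. For
$2\le r<r_0$ we leave it open and bound the inflation by $1.29$. For one-sided
$z$-tests and $r\ge r_0$, the size is at most $\alpha$ under nonnegative
correlations, and at most $\alpha+O(\alpha^2)$ uniformly over all dimensions and
correlation matrices. The $z$-test bounds extend asymptotically to sums of
independent sub-exponential vectors, under a growth condition on the dimension
and with no joint-tail condition.
\end{abstract}

\noindent\textbf{Keywords:} Bonferroni inequality; Combination test; Generalized
mean; Log-concavity.

\section{Introduction}

A global test often has to be built from $p$-values that come from the same data
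and have an unknown correlation structure. Bonferroni's test is always valid, but
it uses only the smallest $p$-value. Heavy-tailed combination tests pool the
evidence through a sum
\[
T=\sum_{i=1}^dw_ih(P_i),
\]
where $h$ is decreasing and the weights are positive and add to one. Examples are
the harmonic mean $p$-value \cite{W19}, the Cauchy combination test \cite{LX}, and
the generalized means \cite{VW}, for which $h(p)=h_r(p)=p^{-r}$. Such tests are
commonly calibrated by
\begin{equation}\label{eq:approx}
\Pr(T\ge t)\approx\sum_{i=1}^d\Pr\{w_ih(P_i)\ge t\}.
\end{equation}

The theory of \eqref{eq:approx} under unknown dependence is asymptotic. For fixed
$d$ and $t\to\infty$, it holds under pairwise normality or asymptotic independence
\cite{LX,Fang,GJW}. For tail index at most one, it is asymptotically conservative
under multivariate regular variation \cite{GMWW}. Tian et al.\ \cite{Tian} obtain
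the same calibration of generalized means for positively equicorrelated Gaussian
statistics, letting $d\to\infty$ and then the level tend to zero. Yang and Xue
\cite{YX} allow approximate $p$-values and a growing dimension. In their Gaussian
and chi-square models, the correlations must stay away from $\pm1$ and $d$ must be
at most a suitable power of $t$.

Guarantees at a fixed level have come from other arguments. Under arbitrary
dependence, the right side of \eqref{eq:approx} for $h_r$, $r>1$, becomes an upper
bound after multiplication by $r/(r-1)$, and this factor is sharp as $d\to\infty$
\cite{VW}. Bonferroni's test itself cannot be improved in that setting \cite{VWW}.
For independent $p$-values and $r=2$, no factor is needed \cite[Lemma 5]{Pay}.
Wilson \cite{W20,W21} studied thresholds derived under independence, identified
tail index $1/2$ as a boundary for dominating Bonferroni, and examined robustness
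by simulation. For two-sided Gaussian statistics with arbitrary correlation,
\v{S}id\'ak's inequality \cite{Sidak} improves the Bonferroni bound by a term of
order $\alpha^2$, and Jin, Ke and Wang \cite{JKW} apply Royen's correlation
inequality to max-type and moment-based tests. Simes' test \cite{Simes} is valid
under positive regression dependence \cite{Sarkar,BY}, which two-sided Gaussian
$p$-values need not satisfy. Zhang \cite{Zhang} studies it in the two-sided case,
where to our knowledge its validity for all dimensions and correlations is open.

Our question comes from the simulations in \cite{YX}. They include a procedure
called KAP-P, which applies \eqref{eq:approx} to $h_5$ and omits the factor $5/4$.
It holds its level throughout, even at $\alpha=0.05$ with $800$ strongly correlated
tests, where the Cauchy and harmonic mean tests do not. Validity under arbitrary
dependence cannot be the reason, since KAP-P lacks that property. \emph{Is
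\eqref{eq:approx} an inequality in the Gaussian and chi-square models, at every
level, in every dimension and for every correlation?}

Our first contribution (Theorem~\ref{thm:general}) bounds $\Pr(T\ge t)$ by a sum of
terms, each depending on one marginal law. It assumes that, for each $i$, the sum
of the other summands is stochastically increasing in the $i$th statistic. For
$h_r$ and valid $p$-values, the bound is at most the right side of
\eqref{eq:approx} as soon as $r\ge r_0\approx2.52$.

Our second contribution (Theorem~\ref{thm:gauss}) verifies this assumption for
two-sided $z$-tests and chi-square tests on any jointly Gaussian vector, and for
their versions with a common independent variance estimate. The answer to the
question is therefore yes for these tests when $r\ge r_0$. We know of no earlier
proof that a generalized mean with a finite exponent keeps its level in this
generality without a correction factor. Consequences include a Simes-type
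inequality and an improvement of Holm's procedure in the same models.

Our third contribution treats the settings simulated in \cite{YX}. For one-sided
$z$-tests the inequality can fail under negative correlation, but
Theorem~\ref{thm:one} bounds the size of KAP-P by
$\alpha+\frac58\alpha^2+4\alpha^5$ for every correlation matrix.
Theorem~\ref{thm:sums} gives asymptotic versions of the $z$-test bounds for
weighted sums, under a moment condition and a growth condition.

Section 2 fixes the notation and Section 3 states the main results. Section 4
covers one-sided and approximate $p$-values, Section 5 evaluates the bounds, and
Section 6 concludes. All proofs are in the appendix.

\section{Preliminaries}

Let $S_1,\dots,S_d$ be test statistics and let $P_i\in(0,1]$ be a nonincreasing
function of $S_i$. All probabilities refer to the global null. Let
$h:(0,1]\to[0,\infty]$ be nonincreasing, and write
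\[
X_i=w_ih(P_i),\qquad T=\sum_{i=1}^dX_i,\qquad T_{-i}=\sum_{j\ne i}X_j.
\]
For $h=h_r$, the calibration \eqref{eq:approx} gives
\[
p_r=\Big(\sum_{i=1}^dw_i^{1/r}\Big)T^{-1/r}
=\Big\{\sum_{i=1}^d(\pi_i/P_i)^r\Big\}^{-1/r},
\qquad \pi_i=\frac{w_i^{1/r}}{\sum_jw_j^{1/r}}.
\]
The KAP-P value of \cite{YX} is $\min(1,p_r)$. When $d\ge2$, $p_r$ is strictly
smaller than the weighted Bonferroni value $\min_iP_i/\pi_i$. With
$a_i=\alpha\pi_i$, the level-$\alpha$ rejection region is
\begin{equation}\label{eq:region}
\{p_r\le\alpha\}=\Big\{\sum_{i=1}^d(a_i/P_i)^r\ge1\Big\},
\qquad \sum_{i=1}^da_i=\alpha.
\end{equation}

Our bounds involve the constant
\[
\kappa_r=\max\Big\{1,\ \frac12+\int_1^\infty\frac{du}{1+u^r}\Big\},\qquad r>1.
\]
The integral is strictly decreasing in $r$. It equals $\pi/4$ at $r=2$ and is less
than $\int_1^\infty u^{-3}du=1/2$ at $r=3$. Let $r_0\in(2,3)$ be the exponent at
which it equals $1/2$, so that $\kappa_r=1$ exactly when $r\ge r_0$. The series
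$\sum_{k\ge1}(-1)^{k-1}/(kr-1)$ for the integral gives $2.52<r_0<2.53$.

We use Pr\'ekopa's theorem \cite{Prekopa} that marginals of log-concave functions
are log-concave. It implies that a log-concave density has a log-concave survival
function. It also gives the following fact, whose second part is Anderson's
inequality \cite{Anderson}.

\begin{lemma}\label{lem:prekopa}
Let $W$ be a centered, possibly degenerate, Gaussian vector, $K$ a convex Borel
set, and $b$ a fixed vector. Then $s\mapsto\Pr(sb+W\in K)$ is log-concave on
$\mathbb R$. If $K=-K$, it is even, and hence nonincreasing on $[0,\infty)$.
\end{lemma}

\section{Main Results}

Section 3.1 gives a general bound, and Section 3.2 verifies its condition in
Gaussian models.

\subsection{A General Bound}

We impose one condition on the dependence.
\begin{itemize}
\item[(B1)] For each $i$, there is a version $G_i(y\mid s)$ of the conditional
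distribution function $\Pr(T_{-i}\le y\mid S_i=s)$ that is nonincreasing in $s$ for
every $y$, on an interval containing the range of $S_i$.
\end{itemize}
Positive regression dependence \cite{BY} asks for this monotonicity for all
decreasing events. Condition (B1) asks for it only for the events
$\{T_{-i}\le y\}$. It does not require joint extremes to be rare, and it allows
repeated statistics. For $x\in[0,\infty]$ and $y\in[0,1]$, define
\[
\psi(x,y)=
\begin{cases}
\dfrac{x\wedge1}{(x\wedge1)+y},&x+y\ge1,\\[2mm]
0,&x+y<1.
\end{cases}
\]

\begin{theorem}[General tail bound]\label{thm:general}
Under Condition (B1), for every $t>0$,
\[
\Pr(T\ge t)\le\sum_{i=1}^d\ \sup_{0\le y\le1}E\,\psi(X_i/t,y).
\]
\end{theorem}

The proof divides each rejection among the coordinates in proportion to their
capped contributions. Under (B1), the expected share of one coordinate is at most
what it could obtain if the others had a constant total. The choice $y=0$ gives
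the Bonferroni term $\Pr(X_i\ge t)$, and the next lemma shows when this choice is
the worst. Dividing a rejection among coordinates and then using conditional
monotonicity is a strategy familiar from proofs of false discovery rate control
\cite{BY,BR}.

\begin{lemma}\label{lem:power}
Let $r>1$ and $a>0$. If $X\ge0$ satisfies $\Pr(X\ge x)\le ax^{-1/r}$ for
$0<x\le1$, then $E\,\psi(X,y)\le\kappa_ra$ for all $y\in[0,1]$.
\end{lemma}

\begin{corollary}[Generalized means]\label{cor:mean}
Let $r>1$, $\alpha\in(0,1)$ and $\varepsilon\ge0$. Suppose that (B1) holds for $h_r$,
and that $\Pr(P_i\le u)\le(1+\varepsilon)u$ for all $i$ and all $u\ge\alpha\pi_i$.
Then
\[
\Pr(p_r\le\alpha)\le(1+\varepsilon)\kappa_r\alpha.
\]
\end{corollary}

Thus marginal error and dependence can be treated separately, as in \cite{YX},
but now at a fixed level. The following examples show that the conclusion
$\Pr(p_r\le\alpha)\le\alpha$ needs restrictions on both the exponent and the
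dependence.

\begin{example}[Exponents below two]\label{ex:two}
Let $P_1,P_2$ be independent and uniform, with equal weights, and put $a=\alpha/2$.
By \eqref{eq:region},
\[
\Pr(p_r\le\alpha)=\alpha-a^2+a^2\,
\mathrm{Area}\{(u,v)\in(1,1/a]^2:u^{-r}+v^{-r}\ge1\}.
\]
As $a\downarrow0$, the area increases to the area $A_r$ of the corresponding subset
of $(1,\infty)^2$. We have $A_2=\int_1^\infty\{u(u^2-1)^{-1/2}-1\}du=1$. The subset
grows strictly as $r$ decreases, so $A_r>1$ for $0<r<2$. For these exponents the
size exceeds $\alpha$ at all sufficiently small levels.
\end{example}

\begin{example}[Opposite one-sided tests]\label{ex:opp}
Let $P_1$ be uniform and $P_2=1-P_1$, with equal weights. The region
\eqref{eq:region} contains the disjoint events $\{P_1\le\alpha/2\}$ and
$\{P_1\ge1-\alpha/2\}$. At $P_1=\alpha/2$ the sum in \eqref{eq:region} exceeds one,
so the region also contains a neighborhood of that point. The size therefore
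exceeds $\alpha$ for every $r>0$ and every $\alpha\in(0,1)$.
\end{example}

\subsection{Sufficient Conditions via Convexity}

Consider the following model.
\begin{itemize}
\item[(B2)] The vector $Y=(Y_1,\dots,Y_d)$ is jointly Gaussian, with
$Y_i\sim\mathcal N(0,I_{\nu_i})$. The cross-covariances are arbitrary, and $Y$ may be
degenerate. The statistics are $S_i=\|Y_i\|/\hat\sigma$, where either
\begin{itemize}
\item[(a)] $\hat\sigma=1$, or
\item[(b)] $m\hat\sigma^2\sim\chi^2_m$ is independent of $Y$, for an integer $m\ge1$.
\end{itemize}
Each $P_i$ is the exact upper-tail $p$-value of $S_i$.
\end{itemize}
Case (a) covers two-sided $z$-tests and chi-square tests, with possibly different
degrees of freedom. Case (b) covers any family of two-sided $t$-tests and $F$-tests
in a Gaussian linear model that use the common residual variance.

\begin{theorem}[Arbitrary correlation]\label{thm:gauss}
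Under (B2), Condition (B1) holds for $h_r$ with $r\ge1$. Under (B2)(a), it holds for
every nonincreasing $h\ge0$ such that $u\mapsto h(e^{-u})$ is convex. Consequently,
under (B2), for all $d$, all weights, all $r>1$ and all $\alpha\in(0,1)$,
\[
\Pr(p_r\le\alpha)\le\kappa_r\alpha.
\]
In particular, $\min(1,p_r)$ is a valid $p$-value for every $r\ge r_0$.
\end{theorem}

The reason is that $\{T_{-i}\le y\}$ is a symmetric convex set in the coordinates
$Y/\hat\sigma$, so Anderson's inequality applies. The same inequality underlies
\v{S}id\'ak's argument for rectangles \cite{Sidak}. The events that arise in the
usual proof of Simes' inequality are unions of rectangles and need not be convex.
A bound for order statistics nevertheless follows from the bound for sums. Write
$P_{(1)}\le\dots\le P_{(d)}$ for the ordered $p$-values.

\begin{corollary}[Order statistics and closed testing]\label{cor:simes}
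Under (B2), for every $\alpha\in(0,1)$,
\[
\Pr\{P_{(k)}\le k^{1/r_0}\alpha/d\ \text{ for some }k\}\le\alpha.
\]
If only the statistics of the true null hypotheses are assumed to satisfy (B2),
then closed testing with the equally weighted local tests $p_r\le\alpha$, $r\ge r_0$,
controls the familywise error rate at level $\alpha$. It rejects every hypothesis
that Holm's procedure rejects.
\end{corollary}

The improvement over Holm is strict: for $d=2$ and
$\alpha/2<P_1=P_2\le2^{1/r}\alpha/2$, Holm rejects neither hypothesis and the closed
procedure rejects both. The shortcuts of \cite{Tian} apply to its computation.
Other choices of $h$ in Theorem~\ref{thm:general} give other tests. For instance, a
harmonic mean test can be added to Bonferroni's test without dividing the level
between them.

\begin{corollary}[Bonferroni with a harmonic mean]\label{cor:hmp}
Under (B2)(a), for every $\alpha\in(0,1)$,
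\[
\Pr\Big\{P_{(1)}\le\frac\alpha d\quad\text{or}\quad
\frac d{\sum_iP_i^{-1}}\le\frac{\alpha}{1+2\log(d/\alpha)}\Big\}\le\alpha.
\]
\end{corollary}

\section{Explicit Bounds under Gaussian Calibration}

We now turn to one-sided $p$-values and to statistics that are only approximately
Gaussian. Write $\bar\Phi=1-\Phi$.

\subsection{One-Sided Gaussian Statistics}

With one-sided $p$-values the event $\{T_{-i}\le y\}$ is still convex, but it is no
longer symmetric. Its conditional probability is then unimodal in the
conditioning value and need not be monotone. This costs only a higher-order term.

\begin{theorem}[One-sided tests]\label{thm:one}
Let $S\sim\mathcal N(0,\Sigma)$ for a correlation matrix $\Sigma$, and let
$P_i=\bar\Phi(S_i)$. For all $d$, all weights, all $r>1$ and all $\alpha\in(0,1)$,
\[
\Pr(p_r\le\alpha)\le\beta_r(\alpha):=
\kappa_r\alpha+\frac{2r}{(r-1)^2}\,\alpha^2+\frac{(2\alpha)^r}{2(r-1)}.
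\]
If all entries of $\Sigma$ are nonnegative, then
$\Pr(p_r\le\alpha)\le\kappa_r\alpha$.
\end{theorem}

For each $r\ge r_0$ the first bound is $\alpha+O(\alpha^2)$, uniformly in $d$ and
$\Sigma$. Example~\ref{ex:opp} is the case $S_2=-S_1$, so some excess over $\alpha$
is unavoidable. We do not claim that the order $\alpha^2$ is optimal.

\subsection{Weighted Sums}

Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\mathbb R^d$, where
$\xi_j$ has coordinates $\xi_{ij}$. For deterministic coefficients with
$\sum_jb_{ij}^2=1$, put
\[
S_i=\sum_{j=1}^nb_{ij}\xi_{ij},\qquad B_n=\sum_{j=1}^n\max_i|b_{ij}|^3.
\]
The dimension, the laws, the coefficients and the weights may depend on $n$. We use
the moment condition of \cite{YX}.
\begin{itemize}
\item[(B3)] $E\xi_{ij}=0$, $E\xi_{ij}^2=1$ and $E\exp(\lambda_0|\xi_{ij}|)\le C_0$, for
fixed $\lambda_0,C_0>0$.
\end{itemize}

\begin{theorem}[Weighted sums]\label{thm:sums}
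Fix $r>1$ and assume (B3). Let $\alpha_n\in(0,1)$ and
$\Lambda_n=\log\{2/(\alpha_n\min_i\pi_i)\}$, and suppose that
$B_n\Lambda_n^{9/2}=o(\alpha_n)$. Then
\[
\Pr(p_r\le\alpha_n)\le\{1+o(1)\}\times
\begin{cases}
\kappa_r\alpha_n,&\text{if }P_i=2\bar\Phi(|S_i|),\\
\beta_r(\alpha_n),&\text{if }P_i=\bar\Phi(S_i).
\end{cases}
\]
\end{theorem}

The dependence within each $\xi_j$ is unrestricted. For $b_{ij}=n^{-1/2}$, equal
weights and a fixed level, the growth condition is $\log d=o(n^{1/9})$. Theorem 3 of
\cite{YX} gives a tail equivalence, where we give only an upper bound, and it
allows smaller levels. However, it assumes a pairwise joint-tail condition, which
is not needed here.

\section{Numerical Values}

Table~\ref{tab} evaluates the bounds. Each entry bounds the ratio of the size to
the nominal level, for all $d$ and all weights.

\begin{table}[ht]
\centering
\caption{Upper bounds on $\Pr(p_r\le\alpha)/\alpha$, rounded upward.}\label{tab}
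\begin{tabular}{lcccc}
\toprule
&$r=2$&$r=2.5$&$r=3$&$r=5$\\
\midrule
Arbitrary dependence, $r/(r-1)$&2&1.667&1.5&1.25\\
Model (B2), every level&1.286&1.008&1&1\\
One-sided Gaussian, $\alpha=0.05$&1.586&1.140&1.080&1.032\\
One-sided Gaussian, $\alpha=0.001$&1.292&1.010&1.002&1.001\\
\bottomrule
\end{tabular}
\end{table}

The last column concerns KAP-P. In the Gaussian experiments of \cite{YX} with
nonnegative autoregressive parameter, its true size is at most $\alpha$. The few
reported values above $\alpha$, such as $0.0103$ at $\alpha=0.01$, are therefore
simulation error. In their experiment with parameter $-0.9$, its true size at
$\alpha=0.05$ is below $0.0516$ in every dimension.

\section{Conclusion}

For $r\ge r_0$, the sum of the marginal tails bounds the tail of the generalized
mean statistic in the two-sided Gaussian and chi-square models, whatever the
level, dimension and correlation. The smallest exponent with this property lies
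in $[2,r_0]$, and we have not determined it. The proofs need joint normality,
whereas the asymptotic results of \cite{YX} use only pairwise reference laws. The
test dominates Bonferroni's test. It does not dominate \v{S}id\'ak's, which has
size exactly $\alpha$ under independence.

\appendix
\section{Proofs}

\subsection{The general bound}

\begin{lemma}\label{lem:curve}
Let $g:I\to[0,\infty]$ and $y:I\to[0,1]$ be nondecreasing on an interval $I$. There
is $y_0\in[0,1]$ such that $\psi(g(s),y(s))\le\psi(g(s),y_0)$ for all $s\in I$.
\end{lemma}

\begin{proof}
Let $A=\{s:g(s)+y(s)\ge1\}$. The left side vanishes outside $A$, so assume that $A$
is nonempty and set $y_0=\inf_Ay$. Fix $s\in A$. For $s'\in A$ with $s'\le s$,
\[
g(s)+y(s')\ge g(s')+y(s')\ge1.
\]
Since $y$ is nondecreasing, the infimum of $y(s')$ over these $s'$ is $y_0$. Hence
$g(s)+y_0\ge1$. As $y_0\le y(s)$, the claim follows from the definition of $\psi$.
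\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By rescaling, take $t=1$. If $T\ge1$, then $X_i+(T_{-i}\wedge1)\ge1$ for every $i$.
Moreover, $T_{-i}\wedge1\le\sum_{j\ne i}(X_j\wedge1)$. On $\{T\ge1\}$ we thus have
\[
\psi(X_i,T_{-i}\wedge1)\ge\frac{X_i\wedge1}{\sum_j(X_j\wedge1)}.
\]
Summing over $i$ gives
\begin{equation}\label{eq:share}
\Pr(T\ge1)\le\sum_{i=1}^dE\,\psi(X_i,T_{-i}\wedge1).
\end{equation}
Fix $i$ and write $X_i=g(S_i)$ with $g$ nondecreasing. For $v\in(0,1)$, let
\begin{equation}\label{eq:quantile}
y_v(s)=1\wedge\inf\{y\ge0:G_i(y\mid s)\ge v\}.
\end{equation}
If $V$ is uniform and independent of $S_i$, then $(S_i,y_V(S_i))$ has the law of
$(S_i,T_{-i}\wedge1)$. Therefore
\begin{equation}\label{eq:mix}
E\,\psi(X_i,T_{-i}\wedge1)=\int_0^1E\,\psi(g(S_i),y_v(S_i))\,dv.
\end{equation}
Under (B1), each $y_v$ is nondecreasing. By Lemma~\ref{lem:curve}, the integrand is
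at most $\sup_yE\,\psi(X_i,y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Put $\gamma=1/r$. The function $\psi(\cdot,y)$ is nondecreasing and
right-continuous. It vanishes at $0$ and is constant on $[1,\infty]$. Hence
\[
E\,\psi(X,y)=\int_{(0,1]}\Pr(X\ge x)\,\psi(dx,y)
\le a\int_{(0,1]}x^{-\gamma}\,\psi(dx,y)=aJ(y),
\]
where, by Fubini's theorem and the substitution $z=u^{-r}+y$,
\[
J(y)=\int_0^\infty\psi(u^{-r},y)\,du
=\frac1{1+y}+\gamma\int_1^{1+y}\frac{(z-y)^{-\gamma}}z\,dz.
\]
This function is continuous on $[0,1]$. For $0<y<1$,
\[
J''(y)=\frac{2-\gamma(1+y)}{(1+y)^3}+\frac{\gamma^2}{1+y}
+\gamma^2(1+\gamma)\int_1^{1+y}\frac{(z-y)^{-\gamma-2}}z\,dz>0.
\]
So $J$ is convex and attains its maximum at an endpoint. Finally, $J(0)=1$ and
$J(1)=\frac12+\int_1^\infty(1+u^r)^{-1}du$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Choose $t$ so that $X_i/t=(a_i/P_i)^r$, as in \eqref{eq:region}. For $0<x\le1$,
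\[
\Pr(X_i/t\ge x)=\Pr(P_i\le a_ix^{-1/r})\le(1+\varepsilon)a_ix^{-1/r}.
\]
Apply Theorem~\ref{thm:general} and Lemma~\ref{lem:power}.
\end{proof}

\subsection{Gaussian, chi-square and studentized statistics}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We first show that $X_j$ is a nondecreasing convex function of $S_j$. Let $f$ and
$\bar F$ be the density and survival function of $S_j$, and put $\nu=\nu_j$.

In case (a), $f(s)\propto s^{\nu-1}e^{-s^2/2}$ is log-concave, so $-\log\bar F$ is
convex and nondecreasing. Composing it with $u\mapsto h(e^{-u})$ proves the claim.
This includes $h_r$, since $h_r(e^{-u})=e^{ru}$.

In case (b), $f(s)\propto s^{\nu-1}(m+s^2)^{-(\nu+m)/2}$. With $c=(\nu-1)/(m+1)$,
\[
k(s):=f(s)^{-1/(m+1)}\propto\big(\sqrt{m+s^2}\big)^{1+c}s^{-c}.
\]
The map $(x,s)\mapsto x^{1+c}s^{-c}$ is jointly convex and increasing in $x$, so $k$
is convex. Where $k'(s)>0$, the tangent line bound gives
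\[
\bar F(s)\le\int_0^\infty\{k(s)+k'(s)u\}^{-m-1}du=\frac{k(s)^{-m}}{mk'(s)}.
\]
Since $f'=-(m+1)k^{-m-2}k'$, it follows that $-f'\bar F\le(1+1/m)f^2$. This is also
true where $k'\le0$. The inequality says that $(\bar F^{-1/m})''\ge0$. Thus
$\bar F^{-r}=(\bar F^{-1/m})^{rm}$ is convex for $r\ge1$.

Now fix $i$ and $y$. By the claim, $T_{-i}$ is an even convex function of
$Y/\hat\sigma$. Hence $\{T_{-i}\le y\}=\{Y/\hat\sigma\in K\}$ for a symmetric convex
set $K$. Write $Y=MY_i+W$, where $M$ is a fixed matrix and $W$ is centered Gaussian
and independent of $Y_i$. The direction $\Theta=Y_i/\|Y_i\|$ is independent of
$\|Y_i\|$. In case (a), we may therefore take
\[
G_i(y\mid s)=\Pr(sM\Theta+W\in K).
\]
Conditionally on $\Theta$, Lemma~\ref{lem:prekopa} shows that this is nonincreasing
in $s\ge0$.

In case (b), let $R^2=\|Y_i\|^2+m\hat\sigma^2$. The sum and the ratio of two
independent chi-square variables are independent, so $S_i$, $R$, $\Theta$ and $W$ are
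mutually independent. Since $\hat\sigma=R/\sqrt{m+S_i^2}$, we may take
\[
G_i(y\mid s)=\Pr\Big(\frac{s}{\sqrt{m+s^2}}\,M\Theta+\frac WR
\in\frac{K}{\sqrt{m+s^2}}\Big).
\]
As $s$ increases, the symmetric convex set on the right shrinks and the
coefficient of $M\Theta$ grows. Conditionally on $(\Theta,R)$, neither change
increases the probability, the second by Lemma~\ref{lem:prekopa}. This proves (B1).
The bound on the size is Corollary~\ref{cor:mean} with $\varepsilon=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simes}]
If $P_{(k)}\le k^{1/r_0}\alpha/d$, then $k$ terms of
$\sum_i\{\alpha/(dP_i)\}^{r_0}$ are at least $1/k$. Hence $p_{r_0}\le\alpha$ for equal
weights, and Theorem~\ref{thm:gauss} applies. Closed testing makes a false rejection
only if it rejects the intersection of all true nulls, which has probability at
most $\alpha$. Each local test rejects whenever Bonferroni's does, and the closure
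of Bonferroni's test is Holm's procedure.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hmp}]
Let $a=\alpha/d$, $L=\log(1/a)$ and $c=1/(1+2L)$. Take $w_i=1/d$, with
$h(p)=c\alpha/p$ for $p\ge a$ and $h(p)=\infty$ for $p<a$. Then $h(e^{-u})$ is convex,
so (B1) holds. The event in the corollary equals $\{T\ge1\}$ almost surely. On
$\{P_i\ge a\}$ we have $X_i=ca/P_i\le c$, so
\[
E\,\psi(X_i,y)\le\frac a{1+y}+caL\,\mathbf 1\{y\ge1-c\}.
\]
This is at most $a$ for $y<1-c$. For $y\ge1-c$ it is at most
$a\{1/(2-c)+(1-c)/2\}\le a$, because $cL=(1-c)/2$ and $(2-c)(1+c)\ge2$. Apply
Theorem~\ref{thm:general}.
\end{proof}

\subsection{One-sided statistics}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Rescale so that $X_j=g_j(S_j)$ with $g_j(s)=\{a_j/\bar\Phi(s)\}^r$. Each $g_j$ is
increasing and convex. Fix $i$ and write $S_j=\Sigma_{ij}S_i+W_j$, with $W$
independent of $S_i$. Then
\[
G_i(y\mid s)=\Pr\Big\{\sum_{j\ne i}g_j(\Sigma_{ij}s+W_j)\le y\Big\}.
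\]
If the entries of $\Sigma$ are nonnegative, this is nonincreasing in $s$, and
Corollary~\ref{cor:mean} gives the last assertion.

In general, $G_i(y\mid\cdot)$ is log-concave by Lemma~\ref{lem:prekopa}. Fix $v$ and
define $y_v$ by \eqref{eq:quantile}. For $0\le y<1$, the set
$\{s:y_v(s)\le y\}=\{s:G_i(y\mid s)\ge v\}$ is an interval. Consequently
$y_v(s)\le\max\{y_v(s''),y_v(s')\}$ whenever $s''<s<s'$. Let
\[
D=\{s:y_v(s')<y_v(s)\text{ for some }s'>s\},\qquad
\eta(v)=\inf_{s\le0}y_v(s).
\]
If $s\in D$ and $s''<s$, then $y_v(s'')\ge y_v(s)$, and so $s''\in D$. Thus $D$ is a
lower interval, $y_v$ is nondecreasing on its complement, and $y_v(s)\le\eta(v)$ for
every positive $s\in D$.

Write $g=g_i$. We claim that there is $y_0\in[0,1]$ such that, for all $s$,
\begin{equation}\label{eq:three}
\psi(g(s),y_v(s))\le\psi(g(s),y_0)
+g(s)\mathbf 1\{1-\eta(v)\le g(s)<1\}+g(s)\mathbf 1\{s\le0\}.
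\end{equation}
At points $s\in D$ with $g(s)<1$, the last two terms suffice, because
$\psi(x,y)\le x\mathbf 1\{x+y\ge1\}$. If $g<1$ on all of $D$, the remaining points
form the interval $D^c$, and Lemma~\ref{lem:curve} provides $y_0$. Otherwise
$\{g<1\}\subset D$, so the remaining points have $g\ge1$, and $y_0=0$ works because
$\psi(x,0)=1$ for $x\ge1$. This proves the claim.

Put $s=S_i$ in \eqref{eq:three} and take expectations. The first term contributes
at most $\kappa_ra_i$ by Lemma~\ref{lem:power}. With $\gamma=1/r$, the density of $X_i$
is at most $a_i\gamma x^{-\gamma-1}$. The second term therefore contributes at most
\[
a_i\gamma\int_{1-\eta(v)}^1x^{-\gamma}dx
=\frac{a_i}{r-1}\big[1-\{1-\eta(v)\}^{1-\gamma}\big]\le\frac{a_i\eta(v)}{r-1}.
\]
The third contributes $\int_{1/2}^1(a_i/p)^rdp\le(2a_i)^r/\{2(r-1)\}$. By the
definition of $\eta$,
\[
\int_0^1\eta(v)\,dv\le E(T_{-i}\wedge1\mid S_i\le0)
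\le2\sum_jE(X_j\wedge1)\le\frac{2r\alpha}{r-1}.
\]
Insert these bounds into \eqref{eq:mix} and \eqref{eq:share}, neither of which uses
(B1). The result follows from $\sum_ia_i=\alpha$ and $\sum_ia_i^r\le\alpha^r$.
\end{proof}

\subsection{Weighted sums}

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
We use Lindeberg's replacement method with a smooth test function, as is standard
for max-type statistics \cite{CCK}. Let $a_i=\alpha_n\pi_i$ and
$\ell=-\log\bar\Phi$. The derivative $\ell'$ is positive and increasing, and
$\ell''$ and $\ell'''$ are bounded. For $u\ge0$, we have $\ell'(u)\le1+u$ and
$\ell(u)\ge u^2/2$.

Fix $\epsilon\in(0,1)$. Define $x_i(z)=a_i^re^{r\ell(z)}$ in the one-sided case, and
$x_i(z)=(a_i/2)^r\exp\{r\ell(\sqrt{z^2+\epsilon^2})\}$ in the two-sided case. Since
$0\le\ell(\sqrt{z^2+\epsilon^2})-\ell(|z|)\le\epsilon+\epsilon^2/2$, in both cases
\[
(a_i/P_i)^r\le x_i(S_i)\le e^{2r\epsilon}(a_i/P_i)^r.
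\]
Choose a smooth $f:\mathbb R\to[0,1]$ that vanishes on $(-\infty,e^{-r\epsilon}]$ and
equals one on $[1,\infty)$. Put $F(z)=f(\sum_ix_i(z_i))$. For every value of $S$,
\begin{equation}\label{eq:sandwich}
\mathbf 1\{p_r\le\alpha_n\}\le F(S)\le\mathbf 1\{p_r\le e^{3\epsilon}\alpha_n\}.
\end{equation}

The derivatives of $F$ vanish unless $\sum_ix_i(z_i)\le1$. In that region every
argument of $\ell$ is at most $\sqrt{2\Lambda_n}$, so
$|x_i^{(k)}(z_i)|\le C\Lambda_n^{k/2}x_i(z_i)$ for $k\le3$. Here and below, $C$ depends
only on $r,\epsilon,\lambda_0$ and $C_0$. By the chain rule, for all $z$ and $u$,
\[
|D^3F(z)[u,u,u]|\le C\Lambda_n^{3/2}\|u\|_\infty^3.
\]

Let $V_j=(b_{ij}\xi_{ij})_{i\le d}$. Let $V_1',\dots,V_n'$ be independent centered
Gaussian vectors with the same covariance matrices, independent of the $V_j$, and
put $Z=\sum_jV_j'$. By (B3) and a union bound,
\[
E\|V_j\|_\infty^3+E\|V_j'\|_\infty^3\le C\log^3(2d)\max_i|b_{ij}|^3.
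\]
Replace $V_j$ by $V_j'$ one index at a time. The first two Taylor terms have equal
expectations, and $\log(2d)\le\Lambda_n$, so
\[
|EF(S)-EF(Z)|\le CB_n\Lambda_n^{9/2}=o(\alpha_n).
\]
The vector $Z$ is Gaussian with unit variances. By \eqref{eq:sandwich} and
Theorems~\ref{thm:gauss} and~\ref{thm:one}, $EF(Z)$ is at most
$\kappa_re^{3\epsilon}\alpha_n$ in the two-sided case, and at most
$\beta_r(e^{3\epsilon}\alpha_n)\le e^{3\epsilon\max(2,r)}\beta_r(\alpha_n)$ in the
one-sided case. These bounds are trivial if $e^{3\epsilon}\alpha_n\ge1$. Let
$n\to\infty$ and then $\epsilon\downarrow0$.
\end{proof}

\end{document}
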